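# TWO DIVISORS DECIDE IDENTIFICATION: WHAT UNMARKED REPETITION REVEALS ABOUT LATENT ACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Latent actions can be identified from trials that re-execute an unnamed command, provided the learner is told which steps share it. We ask which patterns of repetition identify the actions, and whether the learner needs to be told. We let each trajectory follow a hidden repetition schedule drawn from an arbitrary, unknown distribution. For three or more reversible commands with distinct effects, such data identify every connected system exactly when two greatest common divisors equal one. The first is taken over the lags between scheduled repeats, and the second over the numbers of times each intervening command is scheduled. Hiding the schedule costs nothing, because the true operators maximize one fixed score of code repetition whose maximizers are precisely the families that would fit with the schedule revealed. For a fixed identifying distribution and command set, maximizing this score recovers the operators on $N$ states from $O(N\log N)$ trajectories, an order that is necessary even with command labels. The criterion extends to noisy, measure-preserving commands on continuous state spaces. For irreversible commands no fixed trajectory length suffices, and we determine the required length exactly.

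## 1 Introduction

Latent-action models assign codes to the transitions of unlabeled video (Edwards et al., 2019; Schmidt & Jiang, 2024). A code is useful when it denotes the same command in every state. Anonymous (2026) shows that reconstruction and algebraic consistency do not ensure this, and proves that two protocols together do. One holds a command fixed, in the pattern $\mathtt{aa}$. The other re-executes it after an intervening command, in the pattern $\mathtt{aba}$. Each protocol fails alone, and in both the learner knows the pattern.

Other patterns can look just as informative and still fail. Suppose that commands 0 and 1 move an agent within one floor of a two-floor building, and that command 2 changes the floor. An incorrect model exchanges 0 and 1 on the ground floor. The pattern $\mathtt{aba}$ exposes this model, since it can replay command 0 on the other floor. The pattern $\mathtt{abba}$ also contains a re-execution, and a held command as well, but it never exposes the model.

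Passive data add a second difficulty. A demonstrator repeats commands at unmarked times, and the learner may explain the data with the wrong actions and the wrong habits together. Anonymous (2026, Appendix B.2) proves that an unrestricted history-dependent policy hides any relabeling, and that occasionally repeating the previous command leaves ambiguity.

We therefore study all distributions over patterns, with both the pattern and its distribution hidden.

**Contributions.** First, we show that unmarked repetition determines exactly what marked repetition does (Corollary 3.2), and we give a necessary and sufficient arithmetic condition for identification (Theorem 3.3). Second, we extend the result to copying demonstrators with unknown state-dependent policies and to noisy, continuous systems, and we find the exact trajectory length needed without reversibility (Section 3.3). Third, we show that fit to passive data bounds reuse error, and that exact recovery takes $\Theta(N\log N)$ trajectories in the worst case (Section 4). Appendix A contains all proofs.

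## 2 Schedule model and recovery criteria

**Commands, states and codes.** We use the setting of Anonymous (2026). Let $S$ have $N$ states and let $A=\{0,\dots,m-1\}$ with $m\ge2$. A *structured family* $H=(h_a)_{a\in A}$ consists of permutations of $S$ that are *pointwise distinguishable*: $h_a(x)\ne h_b(x)$ whenever $a\ne b$. Its *valid edges* are the pairs $(x,h_a(x))$. It is *connected* if these edges form a connected undirected graph.

A structured candidate $K=(k_c)_{c\in A}$ encodes its edge $(x,k_c(x))$ as $c$. If $K$ and $H$ have the same valid edges, each state has a *local matching*, the permutation $\sigma_x$ of $A$ with

$$k_{\sigma_x(a)}(x)=h_a(x).$$

We write $K\simeq H$ if the families agree after one global relabeling, that is, if their edges agree and $\sigma$ is constant.

**Schedules.** A *schedule* is a word $w=w_1\cdots w_T$ in placeholder symbols, considered up to renaming. Let $\lambda$ be a law on schedules of length $T$. To generate a trajectory, draw $w\sim\lambda$, a uniform start $X_0$, and a uniform command $f(z)$ for each symbol $z$, all independently. Different symbols may receive the same command. Then set

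$$A_t=f(w_t),\qquad X_t=h_{A_t}(X_{t-1}).$$

The learner sees only $(X_0,\dots,X_T)$. We write $P_{H,\lambda}$ for its law, and $P_{H,w}$ when the schedule is fixed. The code that $K$ gives to step $t$ is $C_t$.

**Returns and divisors.** A *return* of $w$ is a pair $s<t$ of consecutive occurrences of one symbol. Its *lag* is $t-s$, and its *interlude* is the possibly empty word $w_{s+1}\cdots w_{t-1}$. Over all returns of all schedules in the support of $\lambda$, define

$$
\begin{aligned}
d(\lambda)&=\gcd\{\text{lags}\},\\
g(\lambda)&=\gcd\{\text{number of occurrences of } z \text{ in } u:\ u \text{ an interlude},\ z \text{ a symbol of } u\},
\end{aligned}
$$

with $\gcd\emptyset=0$. For example, $\mathtt{abba}$ has lags 1 and 3 and one nonempty interlude, $\mathtt{bb}$. Thus $d=1$ and $g=2$.

**Recovery criteria.** The law $\lambda$ is *identifying* for $m$ commands if, for every connected structured $H$ on any finite state space, every structured $K$ and every schedule law $\lambda'$,

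$$P_{K,\lambda'}=P_{H,\lambda}\implies K\simeq H.$$

The candidate is thus free to choose its own account of the demonstrator.

## 3 What schedules identify

We first remove the hidden schedule from the problem. We then decide which schedules identify the operators, and finally vary the assumptions.

### 3.1 The repetition score

For a candidate with the true valid edges, define under $P_{H,\lambda}$

$$J(K)=\sum_{1\le i<j\le T}4^{-(j-i)}\Pr[C_i=C_j]. \tag{1}$$

This *repetition score* is computed from state trajectories alone. We compare it with a quantity that depends on the hidden schedule, the weighted rate of broken returns:

$$B(K)=\sum_{s<t}4^{-(t-s)}\Pr\big[(s,t)\text{ is a return of }w\text{ and }C_s\ne C_t\big].$$

We say that $K$ *respects* $\lambda$ if $B(K)=0$.

**Theorem 3.1** (The true actions repeat most)**.** *For every $\lambda$ and all structured $H$ and $K$ with the same valid edges,*

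$$\tfrac59\,B(K)\ \le\ J(H)-J(K)\ \le\ \tfrac{16}{9}\,B(K).$$

Intuitively, a candidate can create extra agreement between two unrelated steps only by breaking a shorter return in the same window. The discount makes that trade unprofitable (Appendix A.1).

**Corollary 3.2** (Hiding the schedule costs nothing)**.** *For structured $H$ and $K$, the following are equivalent.*

1. *$P_{K,\lambda'}=P_{H,\lambda}$ for some schedule law $\lambda'$.*
2. *$K$ has the true valid edges and maximizes $J$ among such candidates.*
3. *$K$ has the true valid edges and respects $\lambda$.*
4. *$P_{K,w}=P_{H,w}$ for every $w$ in the support of $\lambda$.*

The ambiguity left by the data therefore depends only on the support of $\lambda$. No choice of mixture weights produces an accidental cancellation.

### 3.2 The two divisors

Two constructions defeat a schedule law. In both, the states are divided into levels indexed by $\mathbb Z_p$, and the incorrect family exchanges commands 0 and 1 on level zero.

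**A clock defeats periodic lags.** Let every command advance the level by one. If $p$ divides all lags, every re-execution takes place on the level of the previous execution.

**A counter defeats balanced interludes.** Let commands 0 and 1 preserve the level, and let all others advance it. If $p$ divides all multiplicities in interludes, each interlude ends on the level where it began.

The two counterexamples in Section 3.3 of Anonymous (2026) are, up to relabeling, a clock and a counter with $p=2$. Our main theorem says that a schedule law defeated by any connected system is already defeated by a clock or a counter.

**Theorem 3.3** (Classification of identifying schedules)**.** *For $m\ge3$, a schedule law is identifying if and only if*

$$d(\lambda)=g(\lambda)=1.$$

*For $m=2$, it is identifying if and only if $d(\lambda)=1$. If a prime $p$ divides $d(\lambda)$, or divides $g(\lambda)$ with $m\ge3$, there is a counterexample on $pm$ states. There is also a finite counterexample in which $K$ is a conjugate of $H$ by a permutation of states.*

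Intuitively, coprime lags show that a command keeps its code along its own transitions. Each interlude then carries the code across a word in other commands. These commands need not commute, so their multiplicities cannot simply be subtracted. However, a symbol repeated inside an interlude creates a shorter return. Induction on these nested returns reduces the problem to counting (Appendices A.2–A.4).

Conjugate families satisfy the same command relations. Checking such relations therefore cannot rescue a schedule law that fails the criterion.

### 3.3 Reactive policies, noise and irreversibility

**State-dependent policies.** A *copying demonstrator* has a full-support start law, a full-support policy $\nu(\cdot\mid x)$, and weights $\theta_1,\dots,\theta_{T-1}\ge0$ with sum below one. At step $t$, it copies $A_{t-\ell}$ with probability $\theta_\ell$ for each $\ell<t$. Otherwise it draws from $\nu(\cdot\mid X_{t-1})$. All these parameters are unknown. Let $L=\{\ell:\theta_\ell>0\}$.

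**Theorem 3.4** (Copying demonstrators)**.** *Let $m\ge3$. If $\gcd L=1$ and $L\ne\{1\}$, the trajectory law determines every connected structured $H$ up to $\simeq$, among all structured families and copying demonstrators. For every other $L$, some connected $H$ is undetermined, whatever the weights, start law and policy.*

Copying only the previous command, the policy analyzed by Anonymous (2026), is thus the only case with coprime lags that fails.

**Noisy commands and continuous states.** Let $(S,\mu)$ be a standard probability space. A *measure-preserving family* consists of $m$ Markov kernels $M_a$ with $\mu M_a=\mu$, together with a measurable encoder that recovers $a$ almost surely from $(X,Y)$ when $X\sim\mu$ and $Y\sim M_a(X,\cdot)$. It is *ergodic* if every finite-valued measurable $F$ with $F(X)=F(Y)$ almost surely for each $a$ is constant almost everywhere. Trajectories start from $\mu$.

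**Theorem 3.5** (The same criterion for ergodic systems)**.** *Let $\lambda$ satisfy the criterion of Theorem 3.3. If $H$ and $K$ are measure-preserving families on $(S,\mu)$, $H$ is ergodic, and $P_{K,\lambda'}=P_{H,\lambda}$ for some $\lambda'$, then their kernels agree almost everywhere after one relabeling.*

The criterion remains necessary, since connected structured families are special cases.

**Irreversible commands.** Without measure preservation, even marked schedules must be long.

**Theorem 3.6** (Exact length without reversibility)**.** *Let $m\ge3$ and $N\ge2m$. Consider pointwise-distinguishable families of arbitrary maps on $N$ states with strongly connected valid-edge graphs. The laws $P_{H,w}$ for all schedules of length $T$ determine every such family up to $\simeq$ if and only if*

$$T\ \ge\ \lfloor N/2\rfloor-m+4.$$

Intuitively, executing a command can send the agent far from every state where the meaning of its code changes (Appendix A.7).

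## 4 What the repetition score guarantees

We return to finite structured families and fix an identifying $\lambda$. Let $\lambda_{\min}$ be its smallest positive mass.

### 4.1 Reuse error from passive fit

For independent uniform states $X,Z$ and a uniform command $a$, the reuse and best-matching errors of Anonymous (2026) are

$$r_{\rm ind}=\Pr[\sigma_X(a)\ne\sigma_Z(a)],\qquad \varepsilon_{\rm match}=\min_{\pi\in{\rm Sym}(A)}\Pr[\pi(a)\ne\sigma_Z(a)].$$

Let $M$ be the transition matrix under a uniform command. Let $\gamma$ be one minus the second largest eigenvalue of $(M+M^\top)/2$. It is positive when $H$ is connected.

**Theorem 4.1** (Fit bounds reuse error)**.** *There is $\kappa\ge1$, depending only on $\lambda$ and $m$, such that for every connected structured $H$, every structured $K$ with the same valid edges, and every $\lambda'$,*

$$\varepsilon_{\rm match}\ \le\ r_{\rm ind}\ \le\ \frac\kappa\gamma\big(J(H)-J(K)\big)\ \le\ \frac{2\kappa T}{3\gamma}\,{\rm TV}(P_{H,\lambda},P_{K,\lambda'}).$$

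Measuring $r_{\rm ind}$ directly requires executing one command at two independently sampled states. The last bound involves only the law of passive trajectories.

### 4.2 Exact recovery

Given $n$ independent trajectories, let $\widehat K$ maximize the empirical version of (1) over structured families whose valid edges contain all observed transitions. This estimator does not use $\lambda$.

**Theorem 4.2** (Optimal order of sample size)**.** *For every connected structured $H$, we have $\widehat K\simeq H$ with probability at least $1-\delta$ once*

$$n\ \ge\ \frac{3\kappa^2T^4m^T}{\lambda_{\min}}\,N\log\frac{2Nm^T}{\delta}.$$

*Conversely, fix $m$ and $\lambda$, and let $1\le n\le N\log N/(2T+2)$. The worst-case recovery probability of every estimator tends to zero as $N\to\infty$, even if all commands and schedules are revealed.*

The spectral gap does not appear. A candidate that changes its matching across few edges loses little score, but the sampling noise in that loss is proportionally small (Appendix A.8).

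## 5 Examples

Table 1 applies Theorem 3.3 to several schedule laws.

Table 1: **Schedule laws for $m\ge3$.**

| Support of $\lambda$ | Lags | Nonempty interludes | $d$ | $g$ | Identifying |
|---|---|---|---|---|---|
| $\mathtt{aa\cdots a}$ | 1 | none | 1 | 0 | no |
| $\mathtt{aba}$ | 2 | $\mathtt b$ | 2 | 1 | no |
| $\mathtt{aab},\ \mathtt{aba}$ | 1, 2 | $\mathtt b$ | 1 | 1 | **yes** |
| $\mathtt{abba}$ | 1, 3 | $\mathtt{bb}$ | 1 | 2 | no |
| $\mathtt{abccba}$ | 1, 3, 5 | $\mathtt{cc},\ \mathtt{bccb}$ | 1 | 2 | no |
| $\mathtt{abcadb}$ | 3, 4 | $\mathtt{bc},\ \mathtt{cad}$ | 1 | 1 | **yes** |
| $\mathtt{abbaccca}$ | 1, 3, 4 | $\mathtt{bb},\ \mathtt{ccc}$ | 1 | 1 | **yes** |

**Q: Is either of the two known protocols necessary?**

**A:** No. The schedule $\mathtt{abcadb}$ contains neither $\mathtt{aa}$ nor $\mathtt{aba}$ as a consecutive pattern, and it is identifying on its own.

**Q: Would rewarding agreement between consecutive codes be enough?**

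**A:** No. In the counter construction, $C_t=C_{t+1}$ holds exactly when $A_t=A_{t+1}$, along every path. An objective that depends only on when the code changes gives both families the same value, even under an identifying schedule law.

## 6 Related work

**Identifying latent actions.** The closest result is Theorem 3.3 of Anonymous (2026). Under uniform sampling, it is the third row of Table 1 with the schedule revealed. We take from that paper the operator model, the local matchings and their propagation along repeated commands, the examples at $p=2$, and the inequality $\varepsilon_{\rm match}\le r_{\rm ind}$. Lachapelle (2025) and Schur (2026) align codes across states through continuity on a connected space. Our results use no topology.

**Mixtures and switching models.** Gupta et al. (2016) and Spaeh & Tsourakakis (2023) recover mixtures of Markov chains from three-state trails, which corresponds to the schedule $\mathtt{aa}$. The latter assume distinct ratios of starting probabilities, which excludes starts that are independent of the command. Balsells-Rodas et al. (2026) identify switching dynamics with Gaussian transitions and use analyticity to make the regime labels global. These works permit overlapping effects, which we exclude. They give sufficient conditions on the dynamics, whereas we classify the schedules.

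**Temporal structure as supervision.** Rewarding stable codes goes back to Földiák (1991) and Wiskott & Sejnowski (2002), and Belouchrani et al. (1997) separate sources using correlations at several lags. Our score belongs to this tradition. The copying demonstrator is a state-dependent version of the discrete autoregressive process of Jacobs & Lewis (1983). The Poincaré inequality and the coupon-collector argument in Appendix A.8 are standard (Levin & Peres, 2017).

## 7 Conclusion

Whether repetition identifies reversible latent actions is decided by two divisors of the schedule law. When both equal one, the learner needs neither the times of repetition nor their distribution, and one score recovers the operators.

**What to report.** A study that collects re-execution trials should state $d$ and $g$. A study of passive data should report code agreement at several lags.

**Limitations.** States are fully observed, the number of codes equals the number of commands, and each transition determines its command. State-dependent policies are covered only for copying demonstrators. The sample bound is sharp in $N$, but its constant grows at least exponentially in $T$. We do not give an efficient algorithm for maximizing the score, and we report no experiments.

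# A PROOFS

### A.1 Theorem 3.1 and Corollary 3.2: the repetition score

*Proof of Theorem 3.1.* We use two facts.

- **(F1)** Given $w$ and $f$, the states form a Markov chain driven by the commands, and every $X_t$ has the start law. This holds because the commands are permutations.
- **(F2)** At each state, a uniform command produces a uniform code. This holds because $\sigma_x$ is a bijection.

Condition on a schedule $w$. For each return, let $e_{st}=\Pr[C_s\ne C_t]$. Sums involving $e_{st}$ range over returns only. For $i<j$, put

$$D_{ij}=\Pr[A_i=A_j]-\Pr[C_i=C_j].$$

*Step 1: equal symbols.* If $w_i=w_j$, then $D_{ij}=\Pr[C_i\ne C_j]$. A chain of returns joins $i$ to $j$, so

$$0\le D_{ij}\le\sum_{i\le s<t\le j}e_{st}.$$

If $(i,j)$ is itself a return, then $D_{ij}=e_{ij}$.

*Step 2: different symbols.* If $w_i\ne w_j$, let $r$ be the first position after $i$ with $w_r=w_j$. The symbol $w_r$ does not occur in $w_i\cdots w_{r-1}$. By (F1), the law of the segment $(X_{i-1},\dots,X_{r-1})$ given $f$ depends only on $A_i,\dots,A_{r-1}$. Hence $A_r$ is uniform and independent of this segment.

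The segment determines $C_i$, and by (F2) the code $C_r$ is uniform given the segment. Thus $\Pr[C_i=C_r]=1/m=\Pr[A_i=A_j]$. Either $r=j$ or a chain of returns joins $r$ to $j$, so

$$|D_{ij}|\le\Pr[C_r\ne C_j]\le\sum_{i<s<t\le j}e_{st}.$$

*Step 3: summation.* For a fixed return $(s,t)$,

$$\sum_{i<s,\ j\ge t}4^{-(j-i)}\le\tfrac13\cdot\tfrac43\cdot4^{-(t-s)},\qquad \sum_{i\le s,\ j\ge t}4^{-(j-i)}\le\tfrac43\cdot\tfrac43\cdot4^{-(t-s)}.$$

Therefore $\sum_{i<j}4^{-(j-i)}D_{ij}$ lies between $1-\frac49$ and $\frac{16}9$ times $\sum4^{-(t-s)}e_{st}$. Averaging over $w$ proves the theorem. □

*Proof of Corollary 3.2.* Assume (1). The first transition is uniform on valid edges, so the edge sets agree. Theorem 3.1 for $(H,\lambda)$ gives $J(H)\ge J(K)$. The same theorem for $(K,\lambda')$, which has the same trajectory law, gives $J(K)\ge J(H)$. Since $H$ is a maximizer, (2) follows.

The lower bound of Theorem 3.1 shows that (2) implies (3).

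Assume (3), and let $w$ in the support have $k$ symbols. The law $P_{H,w}$ is uniform on the $Nm^k$ paths whose commands agree at all returns. The law $P_{K,w}$ is uniform on the $Nm^k$ paths whose codes do. By (3), the first set is contained in the second. They are therefore equal, which gives (4).

Finally, (4) gives (1) with $\lambda'=\lambda$. □

### A.2 From divisors to words

Call a set of words over $\{\alpha,\beta\}$ *closed* if it contains the empty word and obeys this rule: whenever two of $v$, $v'$ and $vv'$ belong to it, so does the third. A *return word* is a word $\alpha\,\varphi(u)$, where $u$ is an interlude in the support of $\lambda$ and $\varphi$ maps its symbols to $\{\alpha,\beta\}$. Let $\mathcal W$ be the smallest closed set containing all return words.

**Lemma A.1.** *If $d(\lambda)=1$, then $\alpha\in\mathcal W$. If also $g(\lambda)=1$, then $\beta\in\mathcal W$.*

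*Proof.* For either letter $\xi$, the set $\{n\ge0:\xi^n\in\mathcal W\}$ is closed under sums and nonnegative differences. It therefore consists of the nonnegative multiples of one integer.

*Step 1: the lags.* Taking $\varphi\equiv\alpha$ gives $\alpha^\ell\in\mathcal W$ for every lag $\ell$. Thus $d=1$ implies $\alpha\in\mathcal W$. Cancelling $\alpha$ gives $\varphi(u)\in\mathcal W$ for every interlude $u$ and every $\varphi$.

Let $q\ge0$ be such that $\beta^n\in\mathcal W$ exactly when $n\in q\mathbb Z$. We claim that every multiplicity in every interlude $u$ lies in $q\mathbb Z$. We use induction on the length of $u$, the empty case being vacuous.

*Step 2: split the symbols by first occurrence.* List the symbols of $u$ as $z_1,\dots,z_k$ in order of first occurrence in $u$. Fix $j$ and let $Z_j=\{z_j,\dots,z_k\}$. Let $\varphi$ send $Z_j$ to $\beta$ and the other symbols to $\alpha$. Write $n(i)$ for the number of letters $\beta$ before position $i$ of $\varphi(u)$.

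At every position $i$ holding $\alpha$, we have $n(i)\in q\mathbb Z$. To see this, proceed from left to right. If $i$ is the first occurrence in $u$ of its symbol, it precedes all occurrences of $Z_j$, so $n(i)=0$. Otherwise, let $i'$ be the previous occurrence of that symbol. The positions $i'$ and $i$ form a return of the schedule with an interlude shorter than $u$. The difference $n(i)-n(i')$ is a sum of multiplicities in that interlude, so it lies in $q\mathbb Z$ by the induction hypothesis.

*Step 3: cancel all but the last run.* Write $\varphi(u)=v\beta^r$, where $v$ is empty or ends in $\alpha$. By Step 2, $v$ is a concatenation of copies of $\alpha$ and $\beta^q$. Hence $v\in\mathcal W$, so $\beta^r\in\mathcal W$ and $r\in q\mathbb Z$. The total number of occurrences of $Z_j$ in $u$ therefore lies in $q\mathbb Z$. This holds for every $j$, and subtracting consecutive totals proves the claim.

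Consequently $g\in q\mathbb Z$. If $g=1$, then $q=1$. □

### A.3 From words to local matchings

For a uniform state $X$ and an independent uniform command $b$, let

$$V(K)=\Pr[\sigma_{h_b(X)}\ne\sigma_X].$$

**Lemma A.2.** *Suppose $d(\lambda)=1$, and either $g(\lambda)=1$ or $m=2$. There is $\kappa\ge1$, depending only on $\lambda$ and $m$, such that $V(K)\le\kappa\,(J(H)-J(K))$ for all structured $H$ and $K$ with the same valid edges.*

*Proof.* Fix commands $a$ and $b$, possibly equal. Given a word $v$, execute it from a uniform state $Y$, reading $\alpha$ as $a$ and $\beta$ as $b$. Call the final state $Y_v$, and set

$$\|v\|=\Pr[\sigma_{Y_v}(a)\ne\sigma_Y(a)].$$

The empty word has value zero. Comparing the three states $Y$, $Y_v$ and $Y_{vv'}$, and using that $Y_v$ is uniform, shows that each of $\|v\|$, $\|v'\|$ and $\|vv'\|$ is at most the sum of the other two.

Take a return word $\alpha\varphi(u)$ arising from a return $(s,t)$ of $w$. Consider the event that the schedule is $w$, that $f(w_s)=a$, and that $f$ assigns $a$ and $b$ to the symbols of $u$ according to $\varphi$. These requirements are compatible because $w_s$ does not occur in $u$. The event has probability at least $\lambda_{\min}m^{-T}$. Given it, (F1) shows that $\Pr[C_s\ne C_t]=\|\alpha\varphi(u)\|$. Hence

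$$\|\alpha\varphi(u)\|\le\eta:=(4m)^TB(K)/\lambda_{\min}.$$

Suppose $g=1$. By Lemma A.1, $\beta$ has a finite derivation from return words. Applying the triangle inequalities along it gives $\|\beta\|\le k\eta$, where $k$ depends only on the support of $\lambda$. A union bound over $a$ and an average over $b$ give $V(K)\le mk\eta$.

Suppose instead $m=2$. A derivation of $\alpha$ gives $\|\alpha\|\le k\eta$. A permutation of two elements is determined by one value, so $\|\alpha\|=\Pr[\sigma_{h_a(Y)}\ne\sigma_Y]$. Averaging over $a$ gives $V(K)\le k\eta$.

In both cases, Theorem 3.1 completes the proof. □

### A.4 Theorem 3.3: the classification

*Sufficiency.* Suppose the criterion holds and $P_{K,\lambda'}=P_{H,\lambda}$. Corollary 3.2 gives equal edge sets and $J(K)=J(H)$. By Lemma A.2, $\sigma$ agrees across every valid edge. Connectivity gives $K\simeq H$.

*Necessity.* Let $p$ be prime. If $p\mid d$, set $\chi(a)=1$ for all $a$ (the clock). If $p\mid g$ and $m\ge3$, set $\chi(a)=\mathbf 1\{a\ge2\}$ (the counter). One of these cases applies whenever the criterion fails, since every prime divides zero. In both, $\chi(0)=\chi(1)$ and $\chi$ takes the value 1.

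Let $H$ be a structured family with a map ${\rm lev}:S\to\mathbb Z_p$ satisfying

$${\rm lev}(h_a(x))={\rm lev}(x)+\chi(a).$$

Define $K$ by taking $\sigma_x=(0\ 1)$ on level zero and the identity elsewhere. Each $k_c$ maps level $j$ bijectively onto level $j+\chi(c)$, so $K$ is structured. Every level is occupied, so $K\not\simeq H$.

Consider a return $(s,t)$. For the clock, $X_{s-1}$ and $X_{t-1}$ have the same level, so $C_s=C_t$. For the counter, a returning command $a\ge2$ has code $a$ everywhere. A returning command 0 or 1 preserves the level, and its interlude advances the level by a sum of multiplicities, which is zero modulo $p$. Again $C_s=C_t$. Thus $K$ respects $\lambda$, and Corollary 3.2 gives $P_{K,\lambda}=P_{H,\lambda}$.

*An instance on $pm$ states.* On $\mathbb Z_p\times\mathbb Z_m$, let $h_a(j,y)=(j+\chi(a),y+a)$, with level $j$. This family is structured. It is connected because the increments of commands 1 and 0 differ by $(0,1)$ and some increment has first coordinate 1.

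*A conjugate instance.* On $\mathbb Z_p\times\mathbb Z_2^{\mathbb Z_p\times A}$, let $h_a(j,y)=(j+\chi(a),y+\mathbf e_{j,a})$, where the $\mathbf e_{j,a}$ are the basis vectors. Let $\tau$ exchange the coordinates $(0,0)$ and $(0,1)$ of $y$. Then $k_c=\tau h_c\tau^{-1}$ for every $c$. Since $K$ and $H$ have the same edges, $\tau$ is a graph automorphism. It fixes the origin and so preserves the origin's connected component. Restrict both families to that component. □

### A.5 Theorem 3.4: copying demonstrators

*Proof.* Suppose $K$, with weights $\theta'$, produces the same law. Every valid path has positive probability, so the edge sets agree. Fix a state $z$. Equating the two conditional laws of $C_T$ after a path with $X_{T-1}=z$ shows that

$$\sum_{\ell=1}^{T-1}\Big(\theta_\ell\,\delta_{\sigma_z(A_{T-\ell})}-\theta'_\ell\,\delta_{C_{T-\ell}}\Big)$$

depends only on $z$. Here $\delta_c$ is the point mass at $c$.

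We show by downward induction on $\ell$ that each summand vanishes on all such paths. Fix the last $\ell-1$ steps. Compare any two edges entering $X_{T-\ell}$, extending each backward arbitrarily. Both families consist of permutations, so these edges have distinct commands $a,a'$ and distinct codes $c,c'$. Summands with larger lags vanish, and those with smaller lags are unchanged. Thus

$$\theta_\ell\big(\delta_{\sigma_z(a)}-\delta_{\sigma_z(a')}\big)=\theta'_\ell(\delta_c-\delta_{c'}).$$

This forces $\theta_\ell=\theta'_\ell$, and $c=\sigma_z(a)$ if $\theta_\ell>0$, which completes the induction.

Therefore, for $\ell\in L$, we have $\sigma_x(a)=\sigma_z(a)$ whenever a path of $\ell-1$ steps leads from $h_a(x)$ to $z$. Equivalently, $K$ respects the schedule whose only return is $(1,1+\ell)$. The uniform law on these schedules has $d=\gcd L$, and it has $g=1$ if some $\ell\ge2$. Corollary 3.2 and Theorem 3.3 give $K\simeq H$.

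For the converse, use the clock when a prime divides every element of $L$, and the counter when $L=\{1\}$. As in Appendix A.4, copying a command at a lag in $L$ produces the same transition as copying its code. Give $K$ the same weights and start law, and the policy $\nu'(\sigma_x(a)\mid x)=\nu(a\mid x)$. The two trajectory laws then agree. □

### A.6 Theorem 3.5: measure-preserving families

*Proof.* Fact (F1) holds for both families because they preserve $\mu$. Equal first-step laws make their average kernels agree almost everywhere. Each encoder gives a uniform code under its own average kernel, so (F2) holds almost everywhere in both directions. The proof of Theorem 3.1 used only these two facts. Applying it in both directions gives $B(K)=0$.

We next construct local matchings. Since $d=1$, some schedule $w$ in the support has a return $(s,t)$. Condition on $w$ and on an assignment with $f(w_t)=a$. Almost surely $C_t=C_s$, and $C_s$ is determined by $X_0,\dots,X_{t-1}$. The conditional law of $C_t$ given these states is therefore a point mass. By the Markov property, this law depends only on $a$ and $X_{t-1}$, which has law $\mu$. Hence, for almost every $x$, command $a$ produces a single code $\sigma_x(a)$ almost surely. By (F2), $\sigma_x$ is a bijection.

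The proof of Lemma A.2 now applies with $Y\sim\mu$ and with words executed through the kernels. It shows that $\sigma$ is almost surely unchanged by every command. Ergodicity makes $\sigma$ equal to one permutation $\pi$ almost everywhere.

Finally, the events $\{A_1=a\}$ and $\{C_1=\pi(a)\}$ are functions of $(X_0,X_1)$ and coincide almost surely. Conditioning the common law of $(X_0,X_1)$ on them shows that kernel $a$ of $H$ equals kernel $\pi(a)$ of $K$ almost everywhere. □

### A.7 Theorem 3.6: irreversible commands

*Sufficiency.* Let $T\ge\lfloor N/2\rfloor-m+4$, and suppose all the laws agree. The edge sets then agree, so local matchings exist. Schedules whose only return is $(1,t)$, for $2\le t\le T$, show that $\sigma_z(a)=\sigma_x(a)$ for every $z$ reachable from $h_a(x)$ within $T-2$ steps.

If $\sigma_x(a)\ne\sigma_{x'}(a)$, the two corresponding reachable sets are disjoint, and in particular neither is all of $S$. Each has at least $m$ states after one step. By strong connectivity, each gains at least one state with every further step. Hence $N\ge2(m+T-3)$, which contradicts the bound on $T$.

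*Necessity.* Let $n_0=\lfloor N/2\rfloor$ and $n_1=N-n_0$. Take states $(i,y)$ with $i\in\{0,1\}$ and $0\le y<n_i$, and call $i$ the block. Define

$$h_a(i,y)=(i,a)\quad(a\le m-2),\qquad h_{m-1}(i,y)=\begin{cases}(i,\max\{y+1,m-1\}),&y<n_i-1,\\(1-i,0),&y=n_i-1.\end{cases}$$

This family is pointwise distinguishable and strongly connected. Let $K$ exchange commands 0 and 1 on block zero, so that $K\not\simeq H$.

After command 0 or 1, leaving block $i$ requires visiting $y=m-1,\dots,n_i-1$ and then exiting. This takes at least $n_0-m+2$ steps. A path that uses commands from $\{0,1\}$ in both blocks therefore has at least $n_0-m+4$ steps. On any shorter path, the codes are obtained from the commands by a single permutation. The two sequences have the same equalities, so $P_{H,w}=P_{K,w}$ for every schedule of that length. □

### A.8 Proofs of the recovery guarantees

For a trajectory, define

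$$\Delta_K=\sum_{i<j}4^{-(j-i)}\big(\mathbf 1\{A_i=A_j\}-\mathbf 1\{C_i=C_j\}\big),$$

where $A_t$ and $C_t$ are its labels under $H$ and $K$. Then $|\Delta_K|\le T/3$, and its mean under $P_{H,\lambda}$ is $J(H)-J(K)$. Let $\kappa$ be the constant of Lemma A.2.

*Proof of Theorem 4.1.* Averaging over the choices $\pi=\sigma_X$ gives $\varepsilon_{\rm match}\le r_{\rm ind}$. The variational characterization of $\gamma$ gives the Poincaré inequality

$$\gamma\,\mathbb E\,|F(X)-F(Z)|^2\le\mathbb E\,|F(X)-F(h_b(X))|^2$$

for every vector-valued $F$ and independent uniform $X,Z,b$. Take $F(x)$ to be the indicator vector of $\sigma_x$ in ${\rm Sym}(A)$. Then $r_{\rm ind}\le\Pr[\sigma_X\ne\sigma_Z]\le V(K)/\gamma$, and Lemma A.2 gives the second inequality.

By Theorem 3.1 for $(K,\lambda')$, the mean of $\Delta_K$ under $P_{K,\lambda'}$ is nonpositive. Its means under the two laws differ by at most $2T/3$ times their total variation distance. This gives the third inequality. □

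*Proof of the upper bound in Theorem 4.2.* Put $\epsilon=1/(\kappa T^2)$, which is below one because $T\ge2$. The support of $P_{H,\lambda}$ has at most $Nm^T$ paths, each of probability at least $\lambda_{\min}/(Nm^T)$. By the multiplicative Chernoff bound, every empirical path frequency is within a factor $1\pm\epsilon$ of its probability, except on an event of probability at most

$$2Nm^T\exp\Big(-\frac{\epsilon^2n\lambda_{\min}}{3Nm^T}\Big)\le\delta.$$

Work outside this event. All $Nm$ true edges are observed, so every admissible candidate has exactly those edges.

For such a candidate, $\Delta_K=0$ unless $\sigma$ changes along the trajectory. Each pair $(X_{t-1},A_t)$ is uniform on $S\times A$, so a change has probability at most $T\,V(K)$. Hence $\mathbb E|\Delta_K|\le T^2V(K)/3$. By Lemma A.2, the empirical mean of $\Delta_K$ is at least

$$\mathbb E\Delta_K-\epsilon\,\mathbb E|\Delta_K|\ \ge\ \frac{V(K)}\kappa-\frac{V(K)}{3\kappa}.$$

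Since $H$ is connected, this is positive for all $K\not\simeq H$ simultaneously. □

*Proof of the lower bound in Theorem 4.2.* Let $H^0$ act on $\mathbb Z_N$ by $h_a(x)=x+a$. Draw the truth as $\tau H^0\tau^{-1}$ for a uniform permutation $\tau$. Generate the data by drawing trajectories under $H^0$ and applying $\tau$. Reveal those original trajectories, their commands and schedules, and the values of $\tau$ on visited states. If $U$ states are unvisited, $\tau$ remains uniform over $U!$ extensions.

Suppose two extensions $\tau,\tau'$ give the same family up to $\simeq$. Then $\rho=\tau^{-1}\tau'$ fixes a visited state $x_0$ and conjugates $h_1$ to some $h_a$. Thus $\rho(x_0+j)=x_0+ja$ for all $j$, leaving at most $m$ choices of $\rho$. The conditional recovery probability is therefore at most $m/U!$.

It remains to show that $U\to\infty$ in probability. Mark $\lfloor N/(mT)\rfloor$ states spaced at least $mT$ apart around the cycle. A trajectory visits at most one of them, and it visits each with a common probability $q\le(T+1)/N$. Two marked states both remain unvisited with probability $(1-2q)^n\le(1-q)^{2n}$. The number of unvisited marked states consequently has variance at most its mean. That mean is at least

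$$\Big\lfloor\frac N{mT}\Big\rfloor\Big(1-\frac{T+1}N\Big)^n\ \ge\ N^{1/2-o(1)}.$$

Chebyshev's inequality gives $U\to\infty$ in probability. The average recovery probability therefore tends to zero, and so does the worst-case probability. □
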